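# The Minimax Error of Rényi Fairness Estimation in Arbitrary Heterogeneous Federations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi-regularized federated learning requires an estimate of the squared Rényi correlation between a prediction and a protected attribute. Ma et al. [2025] bound the estimation error by $O(1/\sqrt n)$ for $n$ samples, assuming that all class, group and conditional probabilities are of constant order and that clients are nearly balanced. We determine the minimax error for arbitrary client distributions, sizes and aggregation weights. The only assumption is that each predicted class has global probability at least $\alpha$. The error is $\min\{1,\sigma+\Psi/\alpha\}$, where $\sigma$ and $\Psi$ are explicit functions of the federation. Our upper and lower bounds match up to universal constants whenever the number of classes $C$ is at most the number of groups $P$, and also match in order for every bounded $C$. For clients with $m$ samples each, the rate is
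$$\sqrt{\frac{\log C}{\alpha n}}+\frac{P}{\alpha n\min\{m,\log P\}},$$
capped at one. Unequal clients give rates of other forms. The optimal estimator uses one communication round and remains optimal when some clients do not respond.

## 1 INTRODUCTION

In federated learning (FL), group fairness concerns a population that no single client represents. A server that penalizes unfairness must estimate the penalty from local data sets that differ in distribution and size. A common penalty is the squared Rényi correlation, which vanishes exactly under demographic parity [Baharlouei et al., 2020].

Ma et al. [2025] introduced this penalty to FL with the FedRényi algorithm. Their Theorem 1 bounds the one-sided estimation error of a fixed model by $O(1/\sqrt n)$ under two weighting schemes. It assumes that all class, group and conditional probabilities are of constant order, and that the smallest of the $K$ clients holds about $n/(K\log K)$ samples. For weights proportional to sample size, their explicit bound has order $C^2P^2\sqrt{C/(\alpha n)}$.

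These hypotheses exclude intersectional attributes, which have many rare groups, and federations that mix large institutions with small devices. The theorem also comes without a lower bound. This leads to the question: *For given client sizes and weights, what is the smallest error with which any method can estimate the global Rényi penalty?*

The answer has two parts. A noise term $\sigma$ is governed by the samples that carry the most weight. A rare-group term $\Psi$ reflects that a client with $n_k$ samples supports unbiased estimation of polynomials of its distribution only up to degree $n_k$.

**Contributions:**

- We construct a one-round estimator with two-sided error $O(\sigma+\Psi/\alpha)$ for every federation (Theorem 1). It needs no balance condition and no lower bound on group or conditional probabilities.
- We prove a matching lower bound for $C\le P$ or bounded $C$, even against methods that see all raw data (Theorem 2). For other $C$, the only gap is a factor $\sqrt{\log C/\log P}$ on $\sigma$.
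- We show that unresponsive clients of total weight $\Gamma_0$ add a term of order exactly $\Gamma_0/\alpha$ (Theorem 3).

## 2 RELATED WORK

**Fairness estimation in FL.** Chu et al. [2021] estimate a fairness constraint across clients. Ma et al. [2025] give the result that we strengthen. Rychener et al. [2025] track a global kernel penalty during training, and Xue and Yu [2026] study private federated classification under a disparity constraint. Paes et al. [2023] study centralized fairness tests with many groups.

**Rényi correlation.** For i.i.d. data, Feizi et al. [2016] bound the error of the plug-in estimator, and Gao et al. [2017] analyze empirical canonical correlations. Huang and Xu [2019] study the sample complexity of the maximizing functions. We know of no earlier minimax characterization for heterogeneous weighted samples.

**Large alphabets.** Polynomial approximation gains a logarithmic factor in estimating functionals from i.i.d. data, and moment matching shows that this gain is optimal [Jiao et al., 2015, Wu and Yang, 2016]. We use both principles. A closely related ratio functional is the average treatment effect with $d$ strata. Zeng et al. [2024] prove a lower bound of order $n^{-1/2}+d/(n\log n)$ for it, and Tan and Syrgkanis [2026] report a matching estimator. Our approximation must additionally respect a different degree limit and weight at every client.

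**Non-identical sources.** Garg et al. [2023] test properties of an equally weighted average of distributions with a few samples from each. They show that using source identities is essential. Tian et al. [2017] work with the limited number of moments that small samples reveal.

## 3 BACKGROUND AND MOTIVATION

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_c$ for a basis vector. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants unless stated otherwise. Logarithms are natural.

**Federated Learning.** As in Ma et al. [2025], the model $\theta$ is fixed. Let $Y=f_\theta(X,S)\in[C]$ be its prediction and $S\in[P]$ the protected attribute, with $C,P\ge2$. Client $k$ holds $n_k\ge1$ samples $(Y_i,S_i)_{i\in\mathcal I_k}$ with law $\pi_k$. All $n=\sum_kn_k$ samples are independent. Known weights $\gamma_k>0$ with sum one define the global law $\pi=\sum_k\gamma_k\pi_k$, whose marginals are $u(c)$ and $r(p)$.

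**Rényi Fair Inference.** Let $Q_{cp}=\pi(c,p)/\sqrt{u(c)r(p)}$, with a zero column if $r(p)=0$. Put $D=\operatorname{diag}(u)$, and $\phi(x)=xx^\top/\|x\|_1$ with $\phi(0)=0$. Then
$$A:=QQ^\top=D^{-1/2}MD^{-1/2},\qquad M=\sum_p\phi(\pi(\cdot,p)).$$
The largest eigenvalue of $A$ is one. The second is the squared Rényi correlation [Witsenhausen, 1975],
$$H=\max_f\frac{\operatorname{Var}\mathbb E[f(Y)\mid S]}{\operatorname{Var}f(Y)}.\tag{1}$$
For $0<\alpha\le1/(2C)$, we study
$$\mathcal R=\inf_{\widehat H}\ \sup_{\pi_1,\dots,\pi_K:\ \min_cu(c)\ge\alpha}\mathbb E|\widehat H-H|.$$
The infimum allows access to all samples and their client identities.

FedRényi averages the local *conditional* laws of $Y$ given $S$. This targets $Q$ when clients have equal group proportions, but can be inconsistent otherwise. For example, take two equally weighted clients. Let $Y,S$ be independent Bernoulli$(3/4)$ on one and independent Bernoulli$(1/4)$ on the other. Averaging conditionals gives penalty $0$, whereas $H=1/16$. We therefore aggregate joint counts and always estimate the correlation of the global law.

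## 4 OPTIMAL FEDERATED RÉNYI ESTIMATION

### 4.1 TWO MEASURES OF A FEDERATION

A sample on client $k$ has weight $w_k=\gamma_k/n_k$. Order the clients so that $w_1\ge\dots\ge w_K$. Define a nonincreasing function on $(0,1]$ by
$$w(s)=w_k\quad\text{for }\gamma_1+\dots+\gamma_{k-1}<s\le\gamma_1+\dots+\gamma_k.$$
The **noise term** is $\sigma=\max_{0\le j\le C}\sigma_j$, where
$$\sigma_0^2=\frac1{\alpha^2}\int_0^\alpha w(s)\,ds,\qquad \sigma_j^2=\frac{w(j\alpha)\log(1+j)}{\alpha}\quad(1\le j\le C).$$
Let $L=\lceil\log P\rceil$ and $\ell_k=\min\{n_k,L\}$. The **rare-group term** is
$$\Psi=\inf_{t>0}\{Pt+\Gamma(t)\},\qquad \Gamma(t)=\sum_{k:\,w_k>t\ell_k}\gamma_k.$$
Here $t$ is a tolerated bias per group, and $\Gamma(t)$ is the weight of the clients that cannot meet this tolerance.

### 4.2 SYNCHRONOUS ESTIMATION

#### 4.2.1 Algorithm Design

The Hessian of $\xi\mapsto e^{\langle\xi,x\rangle}$ at $z\mathbf 1$ is $xx^\top e^{z\|x\|_1}$ for $x\ge0$. Thus this exponential determines $\phi(x)$, and it factors over clients. We estimate each factor up to the degree that its client supports.

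For $b\in\mathbb C^m$, let
$$U_m(b)=\sum_{J\subseteq[m]}\frac{m^{|J|}(m-|J|)!}{m!}\prod_{i\in J}b_i.$$
For a set $\mathcal K$ of retained clients and $\xi\in\mathbb C^C$, define
$$\widehat G_p(\xi)=\prod_{k\in\mathcal K}U_{n_k}\Big(\big(w_k\,\xi_{Y_i}\mathbb 1[S_i=p]\big)_{i\in\mathcal I_k}\Big).$$
Given $h>0$, define the linear map
$$\mathcal TG=\sum_{j\ge0}\frac{24(-1)^j}{h^{j+1}(j+1)!\,(j+5)!}\ \frac{d^j}{dz^j}\nabla^2G(z\mathbf 1)\Big|_{z=0}.$$

> **Algorithm 1**
>
> 1. Choose $t>0$ with $Pt+\Gamma(t)\le2\Psi$. Set $h=800t$ and $\mathcal K=\{k:w_k\le t\ell_k\}$.
> 2. Each client in $\mathcal K$ uploads its $C\times P$ table of counts.
> 3. Compute $\widehat M=\sum_p\mathcal T\widehat G_p$ and $\hat u=\sum_{k\in\mathcal K}\sum_{i\in\mathcal I_k}w_k\mathbf e_{Y_i}$.
> 4. Set $\widehat D=\operatorname{diag}(\max\{\hat u(c),\alpha\})$ and $\widehat A=\widehat D^{-1/2}\widehat M\widehat D^{-1/2}$. If $\|\widehat A\|>2$, reset $\widehat A=0$.
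> 5. Return the second largest eigenvalue $\widehat H$ of $\widehat A$.

The tables suffice because $U_m$ is symmetric. The entries of $\nabla^2\widehat G_p(z\mathbf 1)$ are univariate polynomials of degree at most $n$, so the sum defining $\mathcal T\widehat G_p$ is finite.

#### 4.2.2 Theoretical Analysis

**Theorem 1.** *(Estimation error) Suppose $\min_cu(c)\ge\alpha$. Let $\delta\in(0,1)$ and $\lambda=\log(11/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\widehat H-H|\le\|\widehat A-A\|\lesssim\sigma\sqrt\lambda+\frac{\Psi}{\alpha}\lambda^2.$$
*Moreover, $\mathbb E|\widehat H-H|\lesssim\min\{1,\sigma+\Psi/\alpha\}$.*

**Remark 1.** For $\gamma_k=n_k/n$ and any client sizes, the expected error is $O\big(\sqrt{\log C/(\alpha n)}+P/(\alpha n)\big)$. The factor $C^{5/2}P^2$ in the leading term of Ma et al. [2025] is thus replaced by $\sqrt{\log C}$. If the group probabilities are bounded below instead, one can exchange $Y$ and $S$. The theorem then estimates $Q^\top Q$ in operator norm, and so controls their quadratic form $H(\theta,\mathbf v)=\mathbf v^\top Q^\top Q\mathbf v$ for all unit vectors $\mathbf v$ at once.

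**Theorem 2.** *(Optimality) Let $\nu=\min\{1,\sqrt{\log P/\log C}\}$. For every federation,*
$$\mathcal R\gtrsim\min\{1,\nu\sigma+\Psi/\alpha\}.$$
*In particular, if $C\le P$, then*
$$\mathcal R\asymp\min\{1,\sigma+\Psi/\alpha\}.$$

**Remark 2.** The lower bound holds separately for each list of sizes and weights. It also gives the exact order for bounded $C$, which includes the setting of Ma et al. [2025]. In the worst case, no use of the clients discarded in Step 1 improves the order of the error.

### 4.3 ASYNCHRONOUS ESTIMATION

Suppose a fixed set of stragglers, of total weight $\Gamma_0<1$, supplies no data. The target is still the correlation of the full population. Set $w_k=0$ for stragglers when computing $\sigma$ and $\Psi$, and exclude them from $\mathcal K$.

**Theorem 3.** *(Stragglers) Theorems 1 and 2 hold with $\Psi$ replaced by $\Psi+\Gamma_0$ in their conclusions.*

**Remark 3.** FedRényi imputes stragglers from similar clients. Theorem 3 shows that an additional assumption, such as similarity, is necessary to improve on $\Gamma_0/\alpha$.

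## 5 EXAMPLES

We evaluate the rate analytically for several federations. Let $N=(\sum_k\gamma_k^2/n_k)^{-1}$, so that $\int_0^1w=1/N$. Monotonicity of $w$ and the bound $\Gamma(t)\le1/(Nt)$ give
$$\frac1{\alpha N}\le\sigma^2\le\frac1{\alpha^2N},\qquad\Psi\le2\sqrt{P/N}.\tag{2}$$

**Equal clients.** Let $n_k=m$, $\gamma_k=1/K$ and $C\le P$. Then $w\equiv1/n$ and $\Psi=\min\{1,P/(n\min\{m,L\})\}$. Hence
$$\mathcal R\asymp\min\left\{1,\sqrt{\frac{\log C}{\alpha n}}+\frac{P}{\alpha n\min\{m,\log P\}}\right\}.$$

In the remaining examples $\alpha$ is fixed, so $C$ is bounded, and constants may depend on $\alpha$.

**Boundedly many groups.** By (2), $\mathcal R\asymp N^{-1/2}$. For $\gamma_k=1/K$, the rate is therefore $n^{-1/2}$ exactly when the harmonic and arithmetic means of the $n_k$ are comparable. The condition $n_{\min}\asymp n/(K\log K)$ does not ensure this. If half the clients have that size, then $\mathcal R\asymp\sqrt{\log K/n}$. The logarithm hidden by $\tilde O$ in the appendix of Ma et al. [2025] cannot be removed from a two-sided bound.

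**Institutions and devices.** Let $\gamma_k=n_k/n$. Suppose a fraction $\beta$ of the data lies on single-sample clients, and every other client has at least $L$ samples. Comparing $t\downarrow0$, $t=1/(nL)$ and $t=1/n$ gives
$$\mathcal R\asymp\frac1{\sqrt n}+\min\left\{1,\ \frac Pn,\ \beta+\frac P{n\log P}\right\}.$$

**Widely spread sizes.** Let $n_k=k$ and $\gamma_k=1/K$, with $K\ge2$. Then $n\asymp K^2$ and $1/N\asymp\log K/K^2$. The two terms in $\Psi$ balance when the clients smaller than about $\sqrt{P/L}$ are discarded. The dependence on $P$ is now a square root:
$$\mathcal R\asymp\min\left\{1,\sqrt{\frac{\log n+P/\log P}{n}}\right\}.$$

## 6 CONCLUSION

Two explicit quantities determine how accurately a heterogeneous federation can estimate its Rényi fairness penalty, and one round of count tables attains that accuracy. The factor $\sqrt{\log C/\log P}$ remains open when classes greatly outnumber groups. Like the theorem they strengthen, our results concern a fixed model. They do not give uniform bounds over models trained on the same samples.

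# Supplementary Material

## A MATHEMATICAL NOTATIONS

| Notation | Meaning |
|---|---|
| $\omega_i$ | Weight of sample $i$, equal to $w_k$ for $i\in\mathcal I_k$ |
| $x_{kp}$ | $\gamma_k\pi_k(\cdot,p)\in\mathbb R_+^C$ |
| $x_p$ | $\sum_{k\in\mathcal K}x_{kp}$ |
| $\hat x_p$ | $\sum_i\omega_i\mathbf e_{Y_i}\mathbb 1[S_i=p]$, summed over retained samples |
| $r_p,\ \hat r_p$ | Sums of the coordinates of $x_p$ and $\hat x_p$ |
| $\mu_p$ | $x_p/r_p$ |
| $\langle\xi,x\rangle$ | $\sum_c\xi_cx_c$, without conjugation |

Groups with $r_p=0$ contribute nothing to the estimator and are omitted from sums over retained data. We use $0/0=0$.

## B THEORETICAL ANALYSIS

### B.1 PROOFS FOR SECTION 4.2.2

#### B.1.1 Proof of Theorem 1

We use four lemmas, proved in the following subsections. The first two control approximation errors, and the last two control fluctuations.

**Lemma 1.** *Let $m\ge1$.*

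*(a) For all $b\in\mathbb C^m$, we have $|e^{-\sum_ib_i}U_m(b)-1|\le e^{50\|b\|^2}-1$.*

*(b) If the $b_i$ are i.i.d. with mean $y/m$ and $|y|\le m/4$, then $|e^{-y}\,\mathbb EU_m(b)-1|\le4|y|^2/m^2$.*

**Lemma 2.** *Let $x\in\mathbb R_+^C$, $r=\|x\|_1$, $\bar r=\max\{r,h\}$ and $\kappa>0$. Suppose a polynomial $G$ with real coefficients satisfies*
$$|e^{-\langle\xi,x\rangle}G(\xi)-1|\le e^{\kappa r\|\xi\|_\infty^2}-1$$
*for all complex $\xi$ with $\|\xi\|_\infty\le2/\sqrt{h\bar r}$. Then $\|\mathcal TG-\phi(x)\|_F\lesssim h+\kappa e^{4\kappa/h}$.*

**Lemma 3.** *For each $p$, let $R_p$ be a matrix determined by the indices and predictions of the samples in group $p$. Suppose $\|R_p\|_F\le b$. Then for every integer $j\ge1$,*
$$\mathbb P\Big[\Big\|\sum_p(R_p-\mathbb ER_p)\Big\|_F>7j\sqrt P\,b\Big]\le3^{-j}.$$

**Lemma 4.** *Let $z_1,\dots,z_n\in\mathbb R^C$ be independent, with $\|z_i\|^2\le2/\alpha$ and $\sum_i\omega_i\mathbb Ez_iz_i^\top\preceq I$. If $\lambda\ge1$ and $\sigma\sqrt\lambda\le1/2$, then with probability at least $1-3e^{-\lambda}$,*
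$$\Big\|\sum_i\omega_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)\Big\|\lesssim\sigma\sqrt\lambda.$$

Put $\varepsilon=\sigma\sqrt\lambda+\lambda^2\Psi/\alpha$. Since $\|\widehat A-A\|\le3$ always, we may assume that $\varepsilon$ is below a small universal constant.

**Step 1: one group.** We combine clients using
$$\Big|\prod_k(1+a_k)-1\Big|\le\prod_k(1+|a_k|)-1.\tag{3}$$
Suppose $\|\xi\|_\infty\le2/\sqrt{h\max\{r_p,h\}}$, and put $y_k=\langle\xi,x_{kp}\rangle$. Retained clients satisfy $\gamma_k\le tn_k^2$ and $\|x_{kp}\|_1\le\min\{r_p,\gamma_k\}$. Hence
$$|y_k|\le2\sqrt{\gamma_k/h}\le n_k/4,\qquad 4|y_k|^2/n_k^2\le4t\|x_{kp}\|_1\|\xi\|_\infty^2.$$
By independence, Lemma 1(b) and (3), the polynomial $\mathbb E\widehat G_p$ satisfies the hypothesis of Lemma 2 with $x=x_p$ and $\kappa=4t$.

Retained samples also have $\omega_i\le tL$. By Lemma 1(a) and (3), every realization of $\widehat G_p$ satisfies that hypothesis with $x=\hat x_p$ and $\kappa=50tL$. Since $h=800t$, we obtain
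$$\|\mathbb E\mathcal T\widehat G_p-\phi(x_p)\|_F\lesssim t,\qquad\|\mathcal T\widehat G_p-\phi(\hat x_p)\|_F\lesssim tLe^{L/4}\lesssim t\sqrt P.\tag{4}$$

**Step 2: the nonlinear remainder.** Define
$$\Lambda_p=\hat x_p\mu_p^\top+\mu_p\hat x_p^\top-\hat r_p\mu_p\mu_p^\top,\qquad\eta_p=\hat x_p-\hat r_p\mu_p,\qquad R_p=\mathcal T\widehat G_p-\Lambda_p.$$
Then $\mathbb E\Lambda_p=\phi(x_p)$, $\mathbb E\eta_p=0$ and $\phi(\hat x_p)=\Lambda_p+\eta_p\eta_p^\top/\hat r_p$. In particular, (4) gives $\|\mathbb ER_p\|_F\lesssim t$.

Recall the Hilbert-space Bernstein inequality [Pinelis, 1994]. For independent centered vectors of norm at most $a$ and total second moment at most $v$, the norm of their sum exceeds $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$. Thus, for $y\ge1$, with probability at least $1-4e^{-y}$,
$$\|\eta_p\|+|\hat r_p-r_p|\lesssim\sqrt{tLr_py}+tLy.$$
We have $\|\eta_p\|\le\sqrt2\,\hat r_p$. Distinguishing the cases $\hat r_p\ge r_p/2$ and $\hat r_p<r_p/2$ gives
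$$\frac{\|\eta_p\|^2}{\hat r_p}\le\min\left\{\sqrt2\|\eta_p\|,\ \frac{2\|\eta_p\|^2+4(\hat r_p-r_p)^2}{r_p}\right\}.$$
Use the first bound if $r_p\le tLy$ and the second otherwise. Together with (4), this shows that $\|R_p\|_F\lesssim t(\sqrt P+Ly)$ with probability at least $1-4e^{-y}$.

It follows that $\mathbb E\|R_p\|_F^2\lesssim Pt^2$. Taking $y=L+\lambda$ gives a level $b\asymp t\sqrt P\lambda$ with $\mathbb P[\|R_p\|_F>b]\le4e^{-\lambda}/P$. By Cauchy–Schwarz, the truncated matrix $R_p\mathbb 1[\|R_p\|_F\le b]$ still has a mean of norm $O(t)$. Apply Lemma 3 to these truncated matrices with $j=\lceil\lambda\rceil$. With probability at least $1-5e^{-\lambda}$,
$$\Big\|\sum_pR_p\Big\|_F\lesssim Pt\lambda^2.\tag{5}$$

**Step 3: the linear part.** Let $M'=\sum_p\phi(x_p)$ and $D'=\operatorname{diag}(\sum_px_p)\preceq D$. Summing over retained samples gives
$$\sum_p\Lambda_p=\sum_i\omega_i\mathbf e_{Y_i}\mathbf e_{Y_i}^\top-\sum_i\omega_i(\mathbf e_{Y_i}-\mu_{S_i})(\mathbf e_{Y_i}-\mu_{S_i})^\top.$$
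The first sum is $\operatorname{diag}(\hat u)$. The two sums have means $D'$ and $D'-M'$, both at most $D$ in the semidefinite order.

Apply Lemma 4 first to $z_i=D^{-1/2}\mathbf e_{Y_i}$ and then to $z_i=D^{-1/2}(\mathbf e_{Y_i}-\mu_{S_i})$, setting $z_i=0$ for discarded samples. With probability at least $1-6e^{-\lambda}$,
$$\Big\|D^{-1/2}\Big(\sum_p\Lambda_p-M'\Big)D^{-1/2}\Big\|+\|D^{-1}(\operatorname{diag}(\hat u)-D')\|\lesssim\sigma\sqrt\lambda.\tag{6}$$

**Step 4: discarded clients and normalization.** With $\mu=x/\|x\|_1$, the derivative of $\phi$ in a direction $d\ge0$ is $d\mu^\top+\mu d^\top-\|d\|_1\mu\mu^\top$. Its norm is at most $3\|d\|_1$. Hence $\|M-M'\|\le3\Gamma(t)$. Also $\|D-D'\|\le\Gamma(t)$, and raising $\hat u(c)$ to $\alpha$ can only bring it closer to $u(c)$.

Since $\|D^{-1}\|\le1/\alpha$, (5) and (6) yield
$$\|D^{-1/2}\widehat MD^{-1/2}-A\|\lesssim\varepsilon,\qquad\|D^{-1}\widehat D-I\|\lesssim\varepsilon.$$
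Conjugate by $\widehat D^{-1/2}D^{1/2}$, which is within $O(\varepsilon)$ of $I$. As $\|A\|=1$, we get $\|\widehat A-A\|\lesssim\varepsilon$, and the reset in the algorithm does not occur.

The total failure probability is at most $11e^{-\lambda}=\delta$. Weyl's inequality gives $|\widehat H-H|\le\|\widehat A-A\|$. Integrating the quantile bound over $\delta$ gives the bound in expectation. ∎

#### B.1.2 Proof of Lemma 1

**(a)** Put $y=\sum_ib_i$ and $v=\|b\|^2$. Expanding the product and then substituting $z=\tau+y$ gives
$$e^{-y}U_m(b)=\frac{e^{-y}}{m!}\int_0^\infty e^{-\tau}\prod_i(\tau+mb_i)\,d\tau=\frac1{m!}\int_y^{y+\infty}e^{-z}\prod_i(z+mb_i-y)\,dz.$$
Deform the path to the segment from $y$ to $0$, followed by $[0,\infty)$. Since $\sum_i(mb_i-y)=0$, the arithmetic–geometric mean inequality gives
$$\prod_i|z+mb_i-y|\le(|z|^2+mv-|y|^2)^{m/2}.$$

On the segment, $|z|\le|y|\le a:=\sqrt{mv}$. Use $a\le(m+v)/2$, $m!\ge(m/e)^m$ and $ex\le e^x$. The segment contributes at most
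$$e^aa^m/m!\le e^{v/2}(e^3v/m)^{m/2}\le e^{(1+e^2)v/2}\le e^{5v}.$$
On the half-line, put $z_*=\max\{z,m/e\}$. Then $(z^2+mv)^{m/2}\le z_*^me^{e^2v/2}$ and $\int_0^\infty e^{-z}z_*^m\,dz\le2\,m!$. Altogether,
$$|e^{-y}U_m(b)|\le3e^{5v}.$$

If $v\ge1/5$, the claim follows from $3e^{5v}+1\le e^{50v}-1$. If $0<v<1/5$, consider $g(\zeta)=e^{-\zeta y}U_m(\zeta b)-1$. This entire function vanishes to second order at zero and is bounded by $3e+1<10$ on $|\zeta|^2=1/(5v)$. The maximum principle for $g(\zeta)/\zeta^2$ gives $|g(1)|\le50v$. The case $v=0$ is immediate.

**(b)** Independence gives $\mathbb EU_m(b)=\sum_{j\le m}y^j/j!$. Therefore
$$|1-e^{-y}\mathbb EU_m(b)|=\Big|\frac1{m!}\int_0^ye^{-z}z^m\,dz\Big|\le\frac{e^{|y|}|y|^{m+1}}{(m+1)!}\le\frac{4|y|^2}{m^2}\Big(\frac{e^{5/4}}4\Big)^m.$$
Since $e^{5/4}<4$, the claim follows. ∎

#### B.1.3 Proof of Lemma 2

If $r=0$, then $G=1$ and there is nothing to prove. Otherwise, write $G=G_0+E$ with $G_0(\xi)=e^{\langle\xi,x\rangle}$. Direct substitution gives
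$$\mathcal TG_0=\phi(x)\big(1-24B(r/h)\big),\qquad B(y)=\sum_{j\ge0}\frac{(-y)^j}{j!\,(j+4)!}=y^{-2}J_4(2\sqrt y),$$
where $J_4$ is the Bessel function. We have $y|B(y)|\le1$ for all $y\ge0$: use the series for $y\le1$ and $|J_4|\le1$ for $y\ge1$. As $\|\phi(x)\|_F\le r$, it follows that $\|\mathcal TG_0-\phi(x)\|_F\le24h$.

To bound $\mathcal TE$, fix $f\in[-1,1]^C$ and let $F(z)=f^\top\nabla^2E(z\mathbf 1)f$. Comparing Laurent coefficients shows that
$$f^\top(\mathcal TE)f=24\int_0^{1/h}\frac1{2\pi i}\oint F(z)\,e^{-s/z}\Big(-\frac zs\Big)^5\frac{dz}z\,ds.\tag{7}$$
Indeed, the contour integral divided by $2\pi i$ equals $\sum_jF^{(j)}(0)(-s)^j/(j!\,(j+5)!)$ on any circle around zero. We choose the circle $|z|=\min\{s,\sqrt{s/\bar r}\}$.

For $\xi=z\mathbf 1+\zeta f$ with $|\zeta|=1/\bar r$, we have
$$\bar r\|\xi\|_\infty^2\le2(s+1/\bar r)\le4/h.$$
The hypothesis therefore applies, and $|e^{\zeta\langle f,x\rangle}|\le e$. Cauchy's estimate in $\zeta$, together with $e^a-1\le ae^a$, gives
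$$|F(z)|\le4e\,\kappa e^{4\kappa/h}\,\bar r^2(s+1/\bar r)\,|e^{zr}|.$$

Next, $|e^{zr-s/z}|\le e$ on the chosen circle:

- If $s\bar r\le1$, then $|z|=s$ and $|\operatorname{Re}(zr-s/z)|\le|sr-1|\le1$.
- If $s\bar r>1$, then $\bar r>h$, so $\bar r=r$ and $|z|=\sqrt{s/r}$. The exponent is purely imaginary.

Substituting $y=s\bar r$ in (7) now yields
$$|f^\top(\mathcal TE)f|\lesssim\kappa e^{4\kappa/h}\int_0^\infty(1+y)\min\{1,y^{-5/2}\}\,dy\lesssim\kappa e^{4\kappa/h}.$$

Finally, every real symmetric matrix $W$ satisfies $\|W\|_F\le2\max_{\|f\|_\infty\le1}|f^\top Wf|$. This follows by polarization from $\|W\|_F^2=\mathbb E(g^\top Wg')^2$, where $g,g'$ are independent uniform sign vectors. Apply this to $W=\mathcal TE$. ∎

#### B.1.4 Proof of Lemma 3

We prove a variance inequality of the type studied by Carlen et al. [2006], and then use the standard John–Nirenberg stopping argument. Variances are taken in Frobenius norm.

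First consider one sample. Let $f_p$ be a function that is constant outside $\{S=p\}$. Subtracting constants, we may assume it vanishes there. The $f_p$ then have disjoint supports, and Cauchy–Schwarz gives
$$\operatorname{Var}f_p\ge(1-\mathbb P[S=p])\,\mathbb E\|f_p\|_F^2.$$
Thus $\operatorname{Var}\sum f_p\le2\sum\operatorname{Var}f_p$ when the sums range over groups of probability at most $1/2$. At most one group remains. Since $(\sqrt a+\sqrt{2a'})^2\le3(a+a')$, we obtain $\operatorname{Var}\sum_pf_p\le3\sum_p\operatorname{Var}f_p$.

Now reveal the samples one at a time. Given the first $i-1$ samples, the $i$th Doob increment of $R_p$ is constant outside $\{S_i=p\}$. Apply the one-sample inequality and sum over $i$ to get
$$\operatorname{Var}\sum_pR_p\le3\sum_p\operatorname{Var}R_p\le3Pb^2.$$
The same bound holds conditionally on any initial segment of the samples.

Changing one sample changes at most two of the $R_p$. The Doob martingale of $\sum_pR_p$ therefore has increments of norm at most $4b$. From any stopping time, the maximal inequality bounds by $1/3$ its conditional probability of ever moving a distance $3\sqrt Pb$. Restart at each such move. Each completed move has length at most $3\sqrt Pb+4b\le7\sqrt Pb$, so a final displacement exceeding $7j\sqrt Pb$ requires at least $j$ moves. ∎

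#### B.1.5 Proof of Lemma 4

We use the trace potential of Hsu et al. [2011], with an exponential parameter that increases as the sample weights decrease.

Order the samples by decreasing weight. Put $s_i=\omega_1+\dots+\omega_i$ and $X_i=\omega_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)$.

The samples with $s_i\le\alpha$ satisfy $\sum\omega_i^2\le\alpha^2\sigma_0^2$. The Frobenius norm of their sum has mean at most $2\sigma_0$ and bounded differences $4\omega_i/\alpha$. By McDiarmid's inequality, it is $O(\sigma\sqrt\lambda)$ with probability at least $1-e^{-\lambda}$.

For the remaining samples, define
$$j_i=\min\{C,\lfloor s_i/\alpha\rfloor\},\qquad\vartheta_i=\frac{\sqrt\lambda\log(1+j_i)}\sigma.$$
The $\vartheta_i$ are nondecreasing, and $\omega_i\le w(j_i\alpha)\le\alpha\sigma^2/\log(1+j_i)$. Hence
$$\|\vartheta_iX_i\|\le1,\qquad\vartheta_i\mathbb EX_i^2\preceq2\sigma\sqrt\lambda\,\omega_i\mathbb Ez_iz_i^\top.\tag{8}$$

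Let $W_i$ be the partial sums of $X_i-\vartheta_i\mathbb EX_i^2$ over these samples, and let $\psi(x)=e^x-1-x$. We use the consequence of Lieb's theorem that
$$\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\log\mathbb Ee^X)$$
for fixed symmetric $B$ and bounded random symmetric $X$ [Tropp, 2012, Corollary 3.3]. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\vartheta_iX_i}\preceq\vartheta_i^2\mathbb EX_i^2$. Writing $\mathbb E_{i-1}$ for expectation given the earlier samples, we obtain
$$\mathbb E_{i-1}\operatorname{tr}\psi(\vartheta_iW_i)\le\operatorname{tr}\psi(\vartheta_iW_{i-1})+\vartheta_i^2\operatorname{tr}\mathbb EX_i^2.\tag{9}$$

Set $b=10\sigma\sqrt\lambda$. For every $x\le b$, the ratio $\psi(\vartheta x)/\psi(\vartheta b)$ is nonincreasing in $\vartheta>0$. To see this, write $\psi(x)=x^2g(x)$ with $g(x)=\int_0^1(1-s)e^{sx}\,ds$. The function $(\log g)'$ is positive and nondecreasing, so $x(\log g)'(\vartheta x)\le b(\log g)'(\vartheta b)$.

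Consider the nonnegative process $\operatorname{tr}\psi(\vartheta_iW_i)/\psi(\vartheta_ib)$, which starts at zero. Stop it when $\lambda_{\max}(W_i)\ge b$ for the first time. Its value is then at least one. Before that time, increasing $\vartheta$ cannot increase it. So (9) gives
$$\mathbb P\big[\max_i\lambda_{\max}(W_i)\ge b\big]\le\sum_i\frac{\vartheta_i^2\operatorname{tr}\mathbb EX_i^2}{\psi(\vartheta_ib)}.\tag{10}$$

For each $j$, we have $\sum_{i:j_i=j}\omega_i\mathbb E\|z_i\|^2\le2(j+1)$. For $j<C$, this holds because these samples have total weight at most $(j+1)\alpha$. For $j=C$, it follows by taking the trace in the hypothesis.

Put $y_j=\lambda\log(1+j)$. By (8), the right side of (10) is at most
$$\sum_{j\ge1}\frac{4(j+1)y_j}{\psi(10y_j)}\le8\sum_{j\ge1}(1+j)^{-8\lambda}\le e^{-\lambda}.$$
Also, $\sum_i\vartheta_i\mathbb EX_i^2\preceq2\sigma\sqrt\lambda I$. Thus the sum of the remaining $X_i$ has largest eigenvalue at most $12\sigma\sqrt\lambda$ with probability at least $1-e^{-\lambda}$. Repeating the argument for $-X_i$ completes the proof. ∎

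#### B.1.6 Proof of Theorem 2

We use Le Cam's method. If two priors give values of $H$ separated by an interval of length $\Delta$, and their data laws have total variation distance at most $1/2$, then $\mathcal R\gtrsim\Delta$.

Steps 1 and 3 use a binary label $B$. Set $Y=1$ if $B=1$, and otherwise draw $Y$ uniformly from $\{2,\dots,C\}$ with independent randomness. This changes neither the information in the data nor the Rényi correlation with $S$. The class constraint holds whenever $\mathbb P[B=1]\in[\alpha,3\alpha]$, because $(C+2)\alpha\le1$.

**Step 1: the term $\sigma_0$.** Let $y_k\le\gamma_k$ be the length of the part of client $k$'s interval that lies in $(0,\alpha]$. Then $\sum_ky_k=\alpha$ and $\sum_ky_kw_k=\alpha^2\sigma_0^2$.

On client $k$, let $B=1$ with probability $y_k/\gamma_k$. Given $B=1$, let $S=1$ with probability $1/2+\epsilon_k$. In all other cases let $S=2$. With $a=\sum_ky_k(1/2+\epsilon_k)$, we have
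$$H=\frac{a(1-\alpha)}{\alpha(1-a)},\qquad\frac{dH}{da}\ge\frac3{4\alpha}.\tag{11}$$
The Kullback–Leibler divergence from the data law with all $\epsilon_k=0$ is at most the sum of the per-sample $\chi^2$ divergences, namely $4\sum_k\epsilon_k^2y_k/w_k$.

If $w_1\le\alpha$, then $w_1\le\alpha\sigma_0$, and we take $\epsilon_k=w_k/(4\alpha\sigma_0)\le1/4$. Otherwise $y_1=\alpha$, and we take $\epsilon_1=1/4$. In both cases the divergence is at most $1/4$, while $a$ changes by at least $\alpha\min\{1,\sigma_0\}/4$. Pinsker's inequality and (11) give $\mathcal R\gtrsim\min\{1,\sigma_0\}$.

**Step 2: the terms $\sigma_j$.** We have $\sigma_1,\sigma_2\lesssim\sigma_0$. Fix $3\le j\le\min\{C,P\}$ and put $J=\lfloor(j-1)/2\rfloor$. Now let $y_k$ be the length of the part of client $k$'s interval in $(0,2J\alpha]$.

On client $k$, with probability $y_k/\gamma_k$, draw $Y$ uniformly from $[2J]$. Otherwise draw it uniformly from the other classes. Every class has global probability at least $\alpha$. Given $Y=c\le2J$, set $S=c$ with probability $q_c$. In all other cases set $S=P$.

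Under the null, all $q_c=1/2$. Then $S$ is a function of a copy of $Y$ erased with probability $1/2$, so (1) gives $H\le1/2$. Alternative $a\in[J]$ raises $q_{2a-1}$ and $q_{2a}$ to $1/2+\epsilon$. Taking $f=\mathbf e_{2a-1}-\mathbf e_{2a}$ in (1) gives $H\ge1/2+\epsilon$.

Let $Z_a$ be the likelihood ratio of alternative $a$. Different alternatives perturb disjoint cells, so $\mathbb E_0Z_aZ_{a'}=1$ for $a\ne a'$. Moreover,
$$\mathbb E_0Z_a^2=\prod_k\Big(1+\frac{4\epsilon^2y_k}{J\gamma_k}\Big)^{n_k}\le\exp\Big(\frac{8\alpha\epsilon^2}{w(j\alpha)}\Big).$$
Choose $\epsilon^2=\min\{1/4,\ w(j\alpha)\log(1+J)/(8\alpha)\}$. The uniform mixture of alternatives has $\chi^2$ divergence at most one from the null, and hence total variation distance at most $1/2$. Thus $\mathcal R\gtrsim\min\{1,\sigma_j\}$.

For $P<j\le C$, monotonicity of $w$ gives $\nu\sigma_j\lesssim\sigma_P$. We conclude that $\mathcal R\gtrsim\min\{1,\nu\sigma\}$.

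**Step 3: the term $\Psi/\alpha$.** Put $t_0=\Psi/(2P)$ and call client $k$ *eligible* if $w_k>t_0\ell_k$. By the definition of $\Psi$, eligible clients have total weight at least $\Psi/2$. Consequently,
$$\sigma_0^2\ge\frac{t_0\min\{\alpha,\Psi/2\}}{\alpha^2}\ge\frac1P\min\Big\{1,\frac\Psi{2\alpha}\Big\}^2.$$
Step 1 therefore handles $P<200$. Assume $P\ge200$, so that $L^2\le P/4$.

*Allocating groups.* Give each eligible client $\lfloor n_k/\ell_k\rfloor$ potential blocks. A block uses $\ell_k^2$ private groups and has value $\ell_kw_k>t_0\ell_k^2$. Select blocks until they use at least $P/4$ groups or none remain. At most $P/2$ groups are used.

The total selected value $W$ is at least $\Psi/8$. In the first stopping case, $W\ge t_0P/4$. In the second, each eligible client contributes at least $\gamma_k/2$.

Set $\epsilon=\min\{1,\alpha/W\}/200$. A sample on client $k$ enters each of its selected blocks with probability $\epsilon\ell_k/n_k$, these events being disjoint. The total global mass of the blocks is
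$$\beta=\epsilon W=\min\{W,\alpha\}/200.$$
Samples outside the blocks follow a fixed background law. Under it, $B$ is Bernoulli$(2\alpha)$ and $S$ is one of two reserved groups, determined by $B$.

*Matching moments.* Consider a block with $\ell_k=\ell$, and put $a=1/(4\ell^2)$. Markov's inequality for polynomials of degree at most $\ell$ states that $\max_{[0,1]}|q'|\le2\ell^2\max_{[0,1]}|q|$. It implies $|q(0)|\le2\max_{[a,1]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau=\tau_+-\tau_-$ on $[a,1]$, of total variation at most two, such that $\int q\,d\tau=q(0)$ for all these polynomials.

Following the change of measure of Wu and Yang [2016], define $(V,s)\in[0,1]\times\{\pm1\}$ by
$$\mathbb P[V\in dv,\ s=\pm1]=\frac a{2v}\,\tau_\pm(dv)\quad\text{on }[a,1],$$
and put the remaining probability at $(0,1)$. Then
$$\mathbb EV\le a,\qquad\mathbb E[sV]=\frac a2,\qquad\mathbb E[sV^i(1-V)^{i'}]=0\quad(i\ge2,\ i'\ge0,\ i+i'\le\ell).\tag{12}$$

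*The two priors.* Independently in every block, draw $\ell^2$ independent copies $(V_j,s_j)$. A sample entering the block joins its $j$th group with probability
$$q_j=V_j\prod_{i<j}(1-V_i).$$
With the leftover probability it follows the background law. This stick-breaking construction gives an exactly normalized distribution.

Under the prior $\Pi_\pm$, group $j$ is *mixed* if $s_j=\pm1$ and *pure* otherwise. Labels in a mixed group are independent fair bits. A pure group has one common label, drawn by the prior as a fair bit.

Let $m_*\le\beta$ be the global mass of the mixed groups. In each block, (12) gives
$$\mathbb E\sum_js_jq_j=\frac a2\sum_{j=0}^{\ell^2-1}(1-\mathbb EV)^j\ge\frac{a\ell^2}2(1-a\ell^2)=\frac3{32}.$$
Therefore
$$\mathbb E_+m_*-\mathbb E_-m_*\ge3\beta/32.\tag{13}$$

*The data laws are close.* Reveal which samples enter each block. This allocation has the same law under both priors and is independent of the prior variables. Suppose a block receives at most $\ell$ samples, and fix their outcomes. Let $N_j$ count those in group $j$, and let $N_j'$ count those that pass on to later groups or to the background. Up to common background factors, the probability of these outcomes under $\Pi_\pm$ is
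$$\prod_j\mathbb E\Big[V_j^{N_j}(1-V_j)^{N_j'}\Big(\frac{g_j+g_j'}2\pm s_j\frac{g_j-g_j'}2\Big)\Big].$$
Here $g_j$ and $g_j'$ are the probabilities of the specified labels in a mixed and a pure group, respectively.

If $N_j\le1$, then $g_j=g_j'$. If $N_j\ge2$, the signed term vanishes by (12). So the two conditional data laws agree unless some block receives more than $\ell$ samples.

Such an overflow requires $n_k>L=\ell$. For one block, its probability is at most
$$\binom{n_k}{L+1}\Big(\frac{\epsilon L}{n_k}\Big)^{L+1}\le(e\epsilon)^{L+1}\le\frac{e\epsilon}P.$$
There are at most $P$ blocks. The total variation distance is therefore at most $e/200<1/70$.

*The targets are separated.* Every realization of either prior has $u:=\mathbb P[B=1]$ within $\beta\le\alpha/200$ of $2\alpha$, so it satisfies the class constraint. Only mixed groups contribute conditional variance. Hence
$$1-H=\frac{m_*}{4u(1-u)}.$$
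Set $Z=8\alpha(1-2\alpha)(1-H)$. Since $8\alpha(1-2\alpha)\ge4\alpha$ and $4u(1-u)$ differs from it by at most $4\beta$, we have $0\le Z\le2\beta$ and $|Z-m_*|\le\beta/100$.

Any estimator $\widehat Z$ may be clipped to $[0,2\beta]$ without increasing its error. By (13) and the total variation bound,
$$\mathbb E_+|\widehat Z-Z|+\mathbb E_-|\widehat Z-Z|\ge\beta\Big(\frac3{32}-\frac2{100}-\frac2{70}\Big)\ge\frac\beta{25}.$$
Thus $\mathcal R\ge\beta/(400\alpha)\gtrsim\min\{1,\Psi/\alpha\}$. Combining this with Step 2 proves the lower bound, and Theorem 1 supplies the matching upper bound. ∎

### B.2 PROOF FOR SECTION 4.3

#### B.2.1 Proof of Theorem 3

For the upper bound, the stragglers join the discarded clients. The only change in the proof of Theorem 1 is that $\Gamma(t)$ becomes $\Gamma(t)+\Gamma_0$ in Step 4.

For the lower bound, the constructions for Theorem 2 perturb only clients with $w_k>0$, so they remain valid. Terms with $\sigma_j=0$ need no proof.

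To obtain the additional term, use the family from Step 1 of that proof. Choose $0\le y_k\le\gamma_k$ with total $\alpha$, placing mass $\min\{\alpha,\Gamma_0\}$ on stragglers. Compare $\epsilon_k\equiv0$ with the choice $\epsilon_k=1/4$ on stragglers and zero elsewhere. The observed data have identical laws. By (11), the two values of $H$ differ by at least $\frac3{16}\min\{1,\Gamma_0/\alpha\}$. Le Cam's method completes the proof. ∎
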